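# The Unreliable Project Selection Problem: Approximating Simultaneous Search at a Given Profit Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a machine that may fail permanently, on which unreliable jobs are grouped into projects and a cost is paid for each selected project. Selecting projects amounts to choosing a set of independent, nonnegative, finitely supported random variables so as to maximize their expected maximum minus their total cost. This is the simultaneous search problem of economics. We show that its approximability is governed by the profit margin. Our benchmark is the best selection whose net profit is at least a fraction $1/\Gamma$ of its expected reward.

The main result is a randomized stepwise algorithm that attains $1-\varepsilon$ times this benchmark in time $(\Gamma/\varepsilon)^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a polynomial in the input size. Under the randomized Gap Exponential Time Hypothesis, the exponent of $\Gamma$ is optimal up to the squared logarithm. We obtain a randomized polynomial-time approximation scheme whenever an optimal selection has inverse-polynomial margin. We also obtain one, with no assumption on the margin, when the distributions are given as lists of equally likely samples. In deterministic polynomial time we approximate the benchmark within a factor $O(\log\Gamma)$. Unless P = NP, this cannot be improved to $O((\log\Gamma)^{1-\varepsilon})$, and the unrestricted problem with $n$ projects cannot be approximated within $n^{1-\varepsilon}$, even with identical costs.

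**Keywords: unreliable jobs, project selection, simultaneous search, submodular optimization, approximation schemes**

## 1 Introduction

When jobs run on a machine that can break down for good, the expense of preparing them is often shared. A tool, a data set or a customer order is paid for once and gives access to several jobs.

Let $J=\{1,\dots,n\}$ be a set of *projects*. Project $j$ has a cost $c_j$ and consists of finitely many jobs of its own. Job $i$ has a reward $r_i\ge0$ and a success probability $\pi_i\in(0,1)$. The jobs of the selected projects are processed in an order of our choice until one of them fails, and the completed jobs pay their rewards. It is optimal to follow non-increasing values of the index $Z_i=\pi_ir_i/(1-\pi_i)$ (Mitten, 1960; Kadane, 1969). With one job per project, this is the Unreliable Job Selection and Sequencing Problem (UJSSP) of Agnetis et al. (2025).

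If the selected jobs are numbered in this order, their expected reward is $\sum_iZ_i(1-\pi_i)\prod_{l<i}\pi_l$. Toss in advance the coins that decide which jobs would fail, and let $X_j$ be the largest index of a failing job of project $j$, or $0$ if there is none. The expected reward and the expected net profit of $S\subseteq J$ are then

$$R(S)=\mathbb E\max_{j\in S}X_j,\qquad z(S)=R(S)-\sum_{j\in S}c_j, \tag{1}$$

with $R(\emptyset)=0$. Conversely, every finitely supported $X\ge0$ with an atom at zero arises from a project: for each positive value $t$, take a job with index $t$ and success probability $\Pr(X<t\mid X\le t)$.

We therefore define the *Unreliable Project Selection Problem (UPSP)* as the problem of maximizing (1) for independent, nonnegative, finitely supported variables $X_j$. Values, probabilities and costs are rational and are listed in binary, and $|I|$ denotes the input size. Our algorithms allow costs of either sign. Our hardness results use actual projects with nonnegative costs.

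Since $z$ is a difference, a small relative error in the reward can erase the entire profit. Let $\mathrm{OPT}=\max_Sz(S)$ and, for an integer $\Gamma\ge2$, let

$$\mathrm{OPT}_\Gamma=\max\{z(S): R(S)\le\Gamma z(S)\}.$$

This is the best net profit available at a *margin* of at least $1/\Gamma$. It equals $\mathrm{OPT}$ as soon as some optimal set has such a margin.

The following notation is used throughout. Let $q_j(t)=\Pr(X_j>t)$ and $h_j(t)=-\ln(1-q_j(t))\in[0,\infty]$. Write $\Lambda_S=\sum_{j\in S}q_j$ and $H_S=\sum_{j\in S}h_j$, and let $N_S(t)$ count the projects $j\in S$ with $X_j>t$. Then

$$R(S)=\int_0^\infty\Pr(N_S(t)\ge1)\,dt=\int_0^\infty\bigl(1-e^{-H_S(t)}\bigr)\,dt. \tag{2}$$

The function $R$ is non-decreasing and submodular. Hence, with $\delta=\max\{0,z(\{1\}),\dots,z(\{n\})\}$, adding a project raises $z$ by at most $\delta$, and $\delta\le\mathrm{OPT}\le n\delta$.

Section 2 reviews earlier work. Section 3 contains the lower bounds: one on the polynomial-time approximation ratio, assuming P ≠ NP, and one on the time needed for accuracy $\varepsilon$, assuming the randomized Gap Exponential Time Hypothesis. Section 4 proves the inequality on which both of our algorithms rest. Section 5 approximates $\mathrm{OPT}_\Gamma$ within $O(\log\Gamma)$ in polynomial time. Section 6 presents the main result (Theorem 4), a randomized $(1-\varepsilon)$-approximation of $\mathrm{OPT}_\Gamma$ whose running time is polynomial in $|I|$ and $\Gamma$ for fixed $\varepsilon$. Section 7 concludes.

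## 2 Related work

Simultaneous search goes back to Stigler (1961), who considered identically distributed options. Chade and Smith (2006) proved that a greedy algorithm is optimal when each option has a single positive value and costs are identical. Stadje (1995) had obtained a scheduling counterpart, and Olszewski and Vohra (2016) gave further conditions for the optimality of the greedy algorithm. Agnetis et al. (2025) showed that UJSSP is the model of Chade and Smith with heterogeneous costs, which is the observation behind (1). They proved NP-hardness and introduced stepwise exact algorithms. They also asked about approximation guarantees for the greedy algorithm, and about stepwise methods for other problems. For options with a single positive value and a budget in place of costs, Kapur and Hong (2022) gave a fully polynomial-time approximation scheme.

For general distributions, maximizing $R(S)$ under a cardinality constraint admits a polynomial-time approximation scheme (Chen et al., 2016), and even an efficient one (Mehta et al., 2020; Segev and Singla, 2021). Liu (2026) treats top-$k$ sums under more general constraints. The error of these schemes is proportional to the reward. An adaptation to net profit would have to run at accuracy $\varepsilon/\Gamma$, which does not give time polynomial in $\Gamma$. The objective (1) also appears, as the one-shot surplus of a batch, in the batched Pandora's box problem of Dughmi et al. (2026).

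Feige et al. (2013) proposed measuring approximation against the cost-to-revenue ratio of a reference solution. For maximum facility location, their tight bound corresponds to a factor $\Theta(\Gamma)$. For correlated options, Chawla et al. (2020) ruled out constant-factor approximations of the net profit unless P = NP. We are not aware of an earlier multiplicative approximation scheme for (1) with general independent distributions, or of a guarantee sublinear in $\Gamma$.

Several of our tools have precedents. The widely separated values in Theorem 1 adapt a construction of Mehta et al. (2020) for the expected second-largest value. The costs in Theorem 2 are a multi-level version of the logarithmic costs of Agnetis et al. (2025). The concave function in Section 5 is that of Poisson rounding (Dughmi et al., 2011). Guessing the distribution of the optimal maximum follows Segev and Singla (2021). The treatment of sampling without replacement in Lemma 3 is in the spirit of random-order online optimization (Agrawal and Devanur, 2015).

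## 3 Complexity

In this section we often specify a job by its index $Z$ and its failure probability $f$. Its reward is then $Zf/(1-f)$.

### 3.1 Identical costs

UJSSP with identical costs is solved by repeatedly adding the job with the largest positive gain. This fails as soon as one project has two jobs.

**Example 1.** In Table 1, every project costs 8. The greedy algorithm first takes project 3, with $z(\{3\})=2$. It then adds project 2, since $z(\{2,3\})=2.9$ and $z(\{1,3\})=1.325$, and stops because $z(\{1,2,3\})=1.8885$. The optimum is $z(\{1,2\})=3.206$.

| Project | Jobs $(\pi_i,r_i)$ | $R(\{j\})$ |
|---|---|---|
| 1 | $(0.99,5),\ (0.5,10)$ | 9.9 |
| 2 | $(0.9,11)$ | 9.9 |
| 3 | $(0.5,20)$ | 10 |

*Table 1: The projects of Example 1.*

With larger projects the problem becomes as hard as Maximum Independent Set. For every $\varepsilon>0$, that problem is NP-hard to approximate within $n^{1-\varepsilon}$ on graphs with $n$ vertices (Zuckerman, 2007).

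**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm for UPSP with identical costs approximates $\mathrm{OPT}$ within $n^{1-\varepsilon}$, and none approximates $\mathrm{OPT}_\Gamma$ within $O((\log\Gamma)^{1-\varepsilon})$, where $\Gamma$ is given in binary.*

*Proof.* Take a graph on the vertices $1,\dots,n$, and let $W=4n^4$ and $t_k=W^{6k}$. Project $j$ contains:

- a job with index $t_j$ and failure probability $W^{1-3j}$;
- for each neighbor $k$ of $j$, a job with index $t_k$ and failure probability $W^{-1-3k}$;
- a balancing job with index $t^*=Wt_n^2$ and failure probability $(t_n-R_j)/(t^*-R_j)\le t_n/t^*$, where $R_j<t_n$ is the expected reward of the other jobs of the project.

The balancing job makes $\mathbb EX_j=t_n$. Every project costs $t_n-1$, so $z(\{j\})=1$. All numbers have polynomial length.

Suppose that $S$ contains adjacent vertices $j$ and $k$. Their jobs of index $t_k$ give $\mathbb E\min\{X_j,X_k\}\ge1$. By submodularity,

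$$z(S)-z(S\setminus\{j\})\le z(\{j,k\})-z(\{k\})=1-\mathbb E\min\{X_j,X_k\}\le0.$$

Repeated deletion thus turns any $S$ into an independent set of size at least $z(S)$.

Now let $S$ be independent. For two jobs from different projects of $S$, consider the product of their failure probabilities and the smaller of their indices. If both indices equal $t_k$, neither job belongs to project $k$, and the product is $W^{-2}$. If the indices are $t_k<t_l$, it is at most $W^{2-3(l-k)}\le1/W$. If a balancing job is involved, it is at most $t_n^2/t^*=1/W$. There are at most $2n^4$ pairs of jobs, so

$$z(S)\ge|S|-\sum_{\{j,k\}\subseteq S}\mathbb E\min\{X_j,X_k\}\ge|S|-\tfrac12.$$

Since $R(S)\le nt_n$, for $\Gamma=2nt_n$ both $\mathrm{OPT}$ and $\mathrm{OPT}_\Gamma$ are at least half the independence number. As $\log\Gamma=O(n\log n)$, either guarantee would approximate Maximum Independent Set within $O(n^{1-\varepsilon/2})$. ∎

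### 3.2 The time needed at a given margin

We use the randomized *Gap Exponential Time Hypothesis (Gap-ETH)* (Dinur, 2016; Manurangsi and Raghavendra, 2017). It states that, for some constants $\alpha,\nu\in(0,1)$, no bounded-error algorithm running in time $O(2^{\nu m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\alpha m$ clauses.

**Theorem 2.** *Under randomized Gap-ETH, there are constants $\theta,\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$. No algorithm running in time $\Gamma^{\theta/\sqrt\varepsilon}|I|^{O(1)}$ finds, with probability at least $2/3$, a set $S$ with $z(S)\ge(1-\varepsilon)\mathrm{OPT}_\Gamma$.*

*Proof.* We first turn the formula into a set system. Each clause $Q$ contributes an element $Q$ and, for each of its variables $v$, two elements $(Q,v,0)$ and $(Q,v,1)$. There are two kinds of sets:

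- for each variable $v$ and each $b\in\{0,1\}$, the set $E_{v,b}=\{(Q,v,b):Q\ni v\}$;
- for each clause $Q$ and each satisfying assignment $\beta$ of its variables, the set $\{Q\}\cup\{(Q,v,1-\beta(v)):v\in Q\}$.

Number the elements $1,\dots,M$, where $m\le M\le7m$. Given a subfamily, call an element *bad* if it is not covered exactly once.

A satisfying assignment gives a subfamily with no bad element. Conversely, given a subfamily, set $v=1$ exactly when $E_{v,1}$ is chosen. If no element contributed by $Q$ is bad, then exactly one $\beta$ is chosen for $Q$. Moreover, for each $v\in Q$, the set $E_{v,\beta(v)}$ is chosen and $E_{v,1-\beta(v)}$ is not. So $Q$ is satisfied. In a no-instance, every subfamily therefore has at least $\alpha M/7$ bad elements.

Let $\varepsilon_0=\alpha/30000$ and $s=\lfloor\sqrt{\varepsilon_0/\varepsilon}\rfloor$. We may assume $M\ge s$. Put

$$\kappa=1+\frac1s,\qquad t_k=\kappa^{2k},\qquad \pi_k=1-\frac{\kappa^{-k}}{2s},\qquad \mu_k=-\ln\pi_k\in\Bigl[\frac{\kappa^{-k}}{2s},\frac{\kappa^{-k}}{s}\Bigr].$$

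Each set becomes a project, with a job of index $t_k$ and success probability $\pi_k$ for each of its elements $k$. Let $y(t)$ be the sum of $\mu_k$ over the elements with $t_k>t$, and let $c_j=\int_0^\infty e^{-y}h_j\,dt$. With $\psi(u)=e^{-u}-1+u\ge0$, equation (2) gives

$$z(S)=z^\circ-\int_0^\infty e^{-y}\,\psi(H_S-y)\,dt,\qquad z^\circ=\int_0^\infty\bigl(1-e^{-y}-ye^{-y}\bigr)\,dt. \tag{3}$$

We have $1/(2e)\le y\le1$ on $[0,1)$, and $y\le\kappa^{1-k}$ on $[t_{k-1},t_k)$ for $k\ge1$. The integrand of $z^\circ$ lies between $y^2/(2e)$ and $y^2/2$. Hence

$$\frac1{161}\le z^\circ\le\frac{1+M(\kappa^2-1)}2\le\frac{2M}s.$$

If no element is bad, then $H_S=y$ and $z(S)=z^\circ$.

If $k$ is bad, then $H_S-y$ jumps by at least $\mu_k$ in absolute value at $t_k$. Thus $|H_S-y|\ge\mu_k/2$ on $[t_{k-1},t_k)$ or on $[t_k,t_{k+1})$. Both intervals have length at least $\kappa^{2k}/(2s)$. Also, $\psi(u)\ge u^2/3$ for $|u|\le1$, and $\psi$ grows as $u$ moves away from zero. That interval therefore contributes at least

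$$\frac1e\cdot\frac{\mu_k^2}{12}\cdot\frac{\kappa^{2k}}{2s}\ge\frac1{261s^3}$$

to the first integral in (3). An interval is charged at most twice, so in a no-instance every $S$ satisfies

$$z(S)\le z^\circ-\frac{\alpha M}{3654s^3}\le\Bigl(1-\frac\alpha{7308s^2}\Bigr)z^\circ\le(1-4\varepsilon)z^\circ.$$

Round the costs up to rationals of polynomial length, adding at most $\varepsilon/161$ in total. In a yes-instance some set then has $z(S)\ge(1-\varepsilon)z^\circ\ge1/200$ and $R(S)\le t_M$. With $\Gamma=\lceil200t_M\rceil$, the supposed algorithm returns a set of net profit at least $(1-2\varepsilon)z^\circ$ with probability at least $2/3$, and so separates the two cases.

Finally, $t_M\le e^{14m/s}$ and $s\sqrt\varepsilon\ge\sqrt{\varepsilon_0}/2$. For fixed $\varepsilon$, the running time is therefore $\exp(28\theta m/\sqrt{\varepsilon_0})\,m^{O(1)}$. This contradicts Gap-ETH if $\theta$ is small enough in terms of $\alpha$ and $\nu$. ∎

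## 4 A lower bound on the net profit

Call $T\subseteq J$ *stable* if deleting a single project does not increase its net profit. Optimal sets are stable. So is every set attaining $\mathrm{OPT}_\Gamma$, because a deletion that increases $z$ preserves the inequality $R\le\Gamma z$. For a nonempty stable set $T$, write

$$\omega(t)=\Pr(N_T(t)\ge2).$$

The integral of $\omega$ is the expected second-largest value in $T$. The next lemma rests on the familiar fact that a bidder's surplus in a second-price auction is her marginal contribution (Vickrey, 1961).

**Lemma 1.** *If $T$ is stable, then $\int_0^\infty\omega(t)\,dt\le z(T)$.*

*Proof.* For $j\in T$, stability gives

$$c_j\le R(T)-R(T\setminus\{j\})=\int_0^\infty\Pr(X_j>t,\ N_T(t)=1)\,dt.$$

Sum over $j$ and subtract from (2). ∎

Errors that are small compared with $\omega$ are therefore small compared with the net profit, however large the reward may be.

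To estimate $\omega$, call a project of $T$ with the largest $q_j(t)$ a *leader* at $t$, and put

$$a(t)=\max_{j\in T}q_j(t),\qquad b(t)=\min_{\ell\in T}H_{T\setminus\{\ell\}}(t).$$

A leader attains both the maximum and the minimum, and $\Lambda_T\le a+b$. For any set $S$, define the *overlap*

$$L_S(t)=\mathbb E(N_S(t)-1)^+=\Lambda_S(t)-\Pr(N_S(t)\ge1).$$

The functions $a$, $b$, $\omega$ and $L_S$ are non-increasing.

**Lemma 2.** *If $b(t)=\infty$, then $\omega(t)=1$. At every other $t$,*

$$\omega\ge\Bigl(\frac b{2+b}\Bigr)^2,\qquad\omega\ge\frac{ab}{1+b},\qquad L_T\le(1+b)\,\omega.$$

*Proof.* If $b=\infty$, two projects have $q_j=1$. Otherwise let $\ell$ be a leader.

Form two groups by placing $\ell$ first and then adding each other project to the group with the smaller sum of $h_j$. If $h_\ell$ is finite, the two sums never differ by more than $h_\ell$. If it is infinite, all other projects join the second group. In both cases each final sum is at least $b/2$, so $\omega\ge(1-e^{-b/2})^2$. Separating $\ell$ from the rest gives $\omega\ge a(1-e^{-b})$. The first two claims now follow from $1-e^{-x}\ge x/(1+x)$.

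For the third, inspect the projects one at a time, beginning with $\ell$. Given the position of the second value above $t$, the expected number of later values above $t$ is at most $\sum_{j\ne\ell}q_j\le b$. ∎

## 5 A concave program

Consider the concave function

$$G(x)=\int_0^\infty\Bigl(1-e^{-\sum_jx_jq_j(t)}\Bigr)dt-\sum_jc_jx_j,\qquad x\in[0,1]^n,$$

and let $G^*$ be its maximum. Selecting each project $j$ independently with probability $x_j$ yields an expected net profit of at least $G(x)$, because $\prod_j(1-x_jq_j)\le e^{-\sum_jx_jq_j}$.

**Theorem 3.** *A deterministic polynomial-time algorithm for UPSP finds a set $S$ such that $\mathrm{OPT}_\Gamma\le(332+2\log_3\Gamma)\,z(S)$ for all $\Gamma\ge2$.*

*Proof.* If $\delta=0$, return the empty set. Otherwise maximize $G$ within additive error $\delta$ by the ellipsoid method, and round the solution by the method of conditional expectations. Let $S$ be the better of the resulting set and the best single project. Then $\delta\le z(S)$ and $G^*\le2z(S)$.

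Let $T$ attain $\mathrm{OPT}_\Gamma$, which we may assume positive, and put $\tau=1/(2\Gamma)$. Call $j\in T$ *dominant* if $q_j(t)\ge\frac34\Lambda_T(t)$ at some $t$ with $\Lambda_T(t)\ge\tau$. At such a point, $\Lambda_T(t)\le4/3$. If a different project $j'$ is dominant at $t'\ge t$, then

$$\Lambda_T(t')\le\tfrac43q_{j'}(t')\le\tfrac43q_{j'}(t)\le\tfrac13\Lambda_T(t).$$

The number $d$ of dominant projects is thus at most $2+\log_3\Gamma$. Deleting them leaves a set $T'$ with $z(T')\ge z(T)-d\delta$.

Let $u=\min\{1,\Lambda_{T'}\}$. Where $\Lambda_T\ge\tau$, either a leader has been deleted or $a<\frac34\Lambda_T$. In both cases $\Lambda_{T'}\le4b$. Since $\min\{1,4b\}\le9b/(2+b)$, Lemma 2 gives $u^2\le81\omega$. Where $\Lambda_T<\tau$, we have $u^2\le\tau\Lambda_T\le2\tau\Pr(N_T\ge1)$. By Lemma 1,

$$\int_0^\infty u^2\,dt\le81z(T)+2\tau R(T)\le82z(T).$$

Set $x_j=\beta=1/82$ on $T'$ and $x_j=0$ elsewhere. From $1-e^{-\beta\Lambda_{T'}}\ge\beta u-\beta^2u^2/2$ and $u\ge\Pr(N_{T'}\ge1)$, we obtain

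$$G^*\ge\beta z(T')-41\beta^2z(T)\ge\beta\bigl(z(T)/2-d\delta\bigr).$$

Hence $z(T)\le164G^*+2d\delta\le(328+2d)\,z(S)$. ∎

## 6 A stepwise approximation scheme

In the forward algorithm of Agnetis et al. (2025), the jobs still to be examined affect a partial solution through a single number. For projects, that number becomes a whole distribution function. We show that, for fixed accuracy, $O(\log\Gamma)$ coordinates of this function suffice.

Recording each coordinate with precision $1/n$ would still require $n^{\Theta(\log\Gamma)}$ states. We record them only with constant precision. The rounding residues are then too large to ignore, and we control them by examining the projects in random order. Section 6.1 isolates this mechanism, and Sections 6.2–6.4 reduce UPSP to it.

### 6.1 Forward stepwise algorithm in random order

Consider $n$ items, each with a finite set of *modes*. Mode $o$ has a real value $v_o$, a vector $s_o$ in a Euclidean space, and a *label* $m_o$, which is a vector of nonnegative integers. A *plan* $P$ chooses one mode for each item, and a partial plan does so for some of the items. We write $v(P)$, $s(P)$ and $m(P)$ for the corresponding sums.

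We are given a target label $\bar m$ and a target vector $y$. A plan is *feasible* if $m(P)=\bar m$, and we seek a feasible plan with a large value of

$$\Phi(P)=v(P)-\|s(P)-y\|^2.$$

After $i$ items, a partial plan is judged as if the remaining items were to supply their proportional share of $y$:

$$F_i(P)=v(P)-\lambda_i\Bigl\|s(P)-\frac in\,y\Bigr\|^2,\qquad\lambda_i=1+\sqrt{\frac{n-i}n}.$$

In particular, $F_n=\Phi$.

> **Algorithm 1.** Forward stepwise algorithm in random order.
>
> 1. Draw a uniformly random order $\sigma$ of the items. Let $\mathcal P_0$ contain only the empty plan.
> 2. For $i=1,\dots,n$:
>    - Extend each member of $\mathcal P_{i-1}$ by each mode of item $\sigma(i)$.
>    - Discard the extensions whose label exceeds $\bar m$ in some coordinate.
>    - For each remaining label, put in $\mathcal P_i$ one extension that maximizes $F_i$, breaking ties by a fixed rule.
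> 3. Return the member of $\mathcal P_n$ with label $\bar m$, if there is one.

**Lemma 3.** *Let $P^*$ be a feasible plan whose modes have vectors $s_1,\dots,s_n$. Put $V=\sum_j\|s_j\|^2$ and $\Delta=\|s(P^*)-y\|$. Algorithm 1 always returns a feasible plan $P$, and*

$$\mathbb E\,\Phi(P)\ge v(P^*)-18V-10\Delta^2.$$

*Proof.* Let $v_j$ and $m_j$ be the value and label of item $j$ in $P^*$. By induction, $\mathcal P_i$ contains a plan $P_i$ with label $m_{\sigma(1)}+\dots+m_{\sigma(i)}$. Indeed, extending $P_{i-1}$ by the mode used in $P^*$ gives a candidate with this label. The algorithm returns $P_n$.

Let $Y_i=s(P_i)-iy/n$ and $\xi_i=s_{\sigma(i)}-y/n$. Comparing $P_i$ with that candidate gives

$$F_i(P_i)-F_{i-1}(P_{i-1})\ge v_{\sigma(i)}+(\lambda_{i-1}-\lambda_i)\|Y_{i-1}\|^2-2\lambda_i\langle Y_{i-1},\xi_i\rangle-\lambda_i\|\xi_i\|^2. \tag{4}$$

Condition on $\sigma(1),\dots,\sigma(i-1)$. This fixes $Y_{i-1}$. Let $\mu_i$ be the conditional mean of $\xi_i$, and let $l=n-i+1$. Since $\lambda_i\le2$ and $\lambda_{i-1}-\lambda_i\ge1/(2\sqrt{nl})$, completing the square yields

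$$(\lambda_{i-1}-\lambda_i)\|Y_{i-1}\|^2-2\lambda_i\langle Y_{i-1},\mu_i\rangle\ge-8\sqrt{nl}\,\|\mu_i\|^2.$$

The vector $\mu_i+y/n$ is the average of the $s_j$ over a uniformly random set of $l$ items. Its variance is at most that under sampling with replacement. Both $\mu_i$ and $\xi_i$ have mean $(s(P^*)-y)/n$, so

$$\mathbb E\|\mu_i\|^2\le\frac V{nl}+\frac{\Delta^2}{n^2},\qquad\mathbb E\|\xi_i\|^2\le\frac Vn+\frac{\Delta^2}{n^2}.$$

Take expectations in (4) and sum over $i$. As $F_0(P_0)=0$,

$$v(P^*)-\mathbb E\,\Phi(P_n)\le\sum_{l=1}^n\Bigl(\frac{8V}{\sqrt{nl}}+\frac{8\sqrt{nl}\,\Delta^2}{n^2}+\frac{2V}n+\frac{2\Delta^2}{n^2}\Bigr)\le18V+10\Delta^2.\qquad∎$$

The loss depends neither on the dimension nor on the number of competing modes.

### 6.2 Discretizing the objective

Fix $\gamma$ such that $1/\gamma\ge3$ is an integer, and put $\eta=\gamma^2$ and $C=\ln(1/\eta)>2$. All implied constants below are absolute. To *guess* a quantity means to try all its possible values.

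Let $T$ attain $\mathrm{OPT}_\Gamma$, and define $a$, $b$ and $\omega$ from $T$. If $z(T)\le\delta$, a set of at most one project suffices, so assume $\delta<z(T)\le n\delta$. Guess $\zeta$ with $z(T)\le\zeta\le2z(T)$ among $O(\log n)$ numbers of the form $2^i\delta$.

**The grid.** Let $t_k=\eta\zeta(1+\eta)^k$ and $w_k=t_{k+1}-t_k=\eta t_k$. Let $K$ be the first index with $t_K\ge\Gamma^2\zeta/\eta$, so that $K=O(\eta^{-1}\log(\Gamma/\eta))$.

Guess the first index $k_0\ge0$ with $b(t_{k_0})\le C$. If $b(t_k)>C$, then $\omega\ge1/4$ on $[0,t_k]$ by Lemma 2, and so $t_k\le4\zeta$ by Lemma 1. Therefore $t_{k_0}\le5\zeta$ and $k_0<K$.

Put $\mathcal K=\{k_0,\dots,K-1\}$. Since $w_k=(1+\eta)(t_k-t_{k-1})$ and $\omega$ is non-increasing, Lemma 1 gives

$$\sum_{k\in\mathcal K}w_k\,\omega(t_k)\le2\zeta. \tag{5}$$

**The discretized profit.** Let $d_j=\mathbb E(X_j-t_{k_0})^+-c_j$. By (2), every set $S$ satisfies

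$$z(S)=\int_0^{t_{k_0}}\Pr(N_S(t)\ge1)\,dt+\sum_{j\in S}d_j-\int_{t_{k_0}}^\infty L_S(t)\,dt. \tag{6}$$

We replace this expression by

$$\hat z(S)=t_{k_0}+\sum_{j\in S}d_j-\sum_{k\in\mathcal K}w_kL_S(t_k).$$

Two counters control the values outside the grid. With $\phi_j=\mathbb E[X_j\mathbf 1\{X_j>t_K\}]$, define

$$f_j=\Bigl\lfloor\frac{n\phi_j}{\Gamma\zeta}\Bigr\rfloor,\qquad g_j=\bigl\lceil n\min\{C,h_j(t_{k_0-1})\}\bigr\rceil,$$

except that $g_j=0$ if $k_0=0$. Call $S$ *admissible* if $\sum_{j\in S}f_j\le2n$ and, when $k_0\ge1$, also $\sum_{j\in S}g_j\ge nC$.

**Lemma 4.** *The set $T$ is admissible, and $\hat z(T)\ge z(T)-7(1+C)\eta\zeta$. Every admissible set $S$ satisfies $z(S)\ge\hat z(S)-25\eta\zeta$.*

*Proof.* By Markov's inequality, $\Pr(N_T(t_K)\ge1)\le R(T)/t_K\le1/2$. Counting only the outcomes in which exactly one value exceeds $t_K$, we get $R(T)\ge\frac12\sum_{j\in T}\phi_j$. Since $R(T)\le\Gamma\zeta$, the first condition holds for $T$. The second follows from $H_T(t_{k_0-1})\ge b(t_{k_0-1})>C$.

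Let $\Sigma=\sum_{k\in\mathcal K}w_kL_T(t_k)$. Lemma 2 and (5) give $\Sigma\le2(1+C)\zeta$ and $w_{k_0}L_T(t_{k_0})\le5(1+C)\eta\zeta$. By monotonicity,

$$\int_{t_{k_0}}^\infty L_T\,dt\ge\frac{\Sigma-w_{k_0}L_T(t_{k_0})}{1+\eta}\ge\Sigma-7(1+C)\eta\zeta.$$

Together with (6), this proves the bound for $T$.

Now let $S$ be admissible. If $k_0=0$, the first integral in (6) is within $\eta\zeta$ of $t_{k_0}$. Otherwise $H_S(t_{k_0-1})\ge C-1$, and that integral is at least $(1-e\eta)\,t_{k_0-1}\ge t_{k_0}-20\eta\zeta$.

The integral of $L_S$ over $[t_{k_0},t_K]$ is at most the sum in $\hat z(S)$. For the rest, note that $\sum_{j\in S}\phi_j\le3\Gamma\zeta$ and $L_S\le\mathbb E\binom{N_S}2\le\Lambda_S^2/2$. Hence

$$\int_{t_K}^\infty L_S\,dt\le\frac{\Lambda_S(t_K)}2\int_{t_K}^\infty\Lambda_S\,dt\le\frac{(3\Gamma\zeta)^2}{2t_K}\le5\eta\zeta.\qquad∎$$

### 6.3 Modes and labels

**Scales and runs.** Let $\tau=\zeta/t_K$, so that $\eta/(2\Gamma^2)\le\tau\le1$. For $k\in\mathcal K$, obtain $A_k$ and $B_k$ by rounding

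$$\tau+b(t_k)+\Lambda_T(t_k)\qquad\text{and}\qquad\tau+b(t_k),$$

respectively, up to the nearest number of the form $\tau(1+\gamma)^i$ with integer $i\ge0$. Then $A_k\ge B_k>0$, and both sequences are non-increasing.

Before rounding, all values lie in $[\tau,2C+2]$. The rounded values thus come from a known list of $D=\Theta(\gamma^{-1}\log(\Gamma/\eta))$ numbers. We guess both sequences. As $K/D=O(1/\gamma)$, the number of possibilities is at most $\binom{K+D}D^2=(1/\gamma)^{O(D)}$.

A *run* is a maximal interval of $\mathcal K$ on which both sequences are constant. There are at most $2D$ runs.

Evaluating $a$, $b$ and $\omega$ at $t_k$, Lemma 2 gives

$$A_kB_k\le2(\tau+a+2b)(\tau+b)\le6(2+C)^2\omega+2(2+3C)\tau.$$

By (5) and $\tau\sum_{k\in\mathcal K}w_k\le\zeta$, it follows that

$$\sum_{k\in\mathcal K}w_kA_kB_k=O(C^2\zeta). \tag{7}$$

We work in $\mathbb R^{\mathcal K\times\{1,2\}}$ with the norm

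$$\|u\|^2=\sum_{k\in\mathcal K}w_kA_kB_k\bigl(u(k,1)^2+u(k,2)^2\bigr).$$

A *block* is a set of coordinates $\rho\times\{i\}$, where $\rho$ is a run and $i\in\{1,2\}$. For a vector $u\ge0$, let $[u]$ be the vector that is constant on each block and equals there the last entry of $u$ in that block, rounded down to a multiple of $\eta$.

**Modes.** The items are the projects. A mode of project $j$ either rejects it, or selects it and names a possibly empty set of runs that it *leads*. A selected project must lead every run containing an index $k$ with $q_j(t_k)=1$. Each project has at most $4^D+1$ modes.

For a mode $o$ that selects $j$, define

$$\bigl(u_o(k,1),u_o(k,2)\bigr)=\begin{cases}(q_j(t_k)/A_k,\ 0)&\text{if $j$ leads the run of $k$,}\\ (0,\ h_j(t_k)/B_k)&\text{otherwise.}\end{cases}$$

This vector is finite, nonnegative, and non-increasing along each block. The vector passed to Algorithm 1 is the residue $s_o=u_o-[u_o]$. The label $m_o$ lists:

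- for each run, whether $j$ leads it;
- for each block, the integer value of $[u_o]/\eta$;
- the counters $f_j$ and $g_j$.

A rejecting mode has zero vectors, label and value. We write $u(P)=\sum_{o\in P}u_o$.

**The reference plan.** Let $P^*$ select $T$, and let each run be led by one leader of $T$ at the first grid point of the run. These modes are allowed, since $b(t_k)\le C$ on $\mathcal K$. Put

$$\bar m=m(P^*),\qquad\bar u=[u(P^*)].$$

**Lemma 5.** *All coordinates of $u(P^*)$ lie in $[0,1]$. Both $\|u(P^*)-\bar u\|^2$ and $\sum_{o\in P^*}\|s_o\|^2$ are $O(\eta C^2\zeta)$.*

*Proof.* Consider a run with scales $A$ and $B$, led by $\ell$. On its first block, $u(P^*)=q_\ell/A\le1$. Along the run, $q_\ell$ falls by no more than $\tau+b+\Lambda_T$ does, and so by at most $\gamma A$.

On its second block, $u(P^*)=H_{T\setminus\{\ell\}}/B$. The numerator equals $b$ at the first point of the run, and is at least $b$ at the last. It is therefore at most $B$, and it falls by at most $\gamma B$.

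Thus on every block $u(P^*)$ is at most $1$ and falls by at most $\gamma$. In particular, each coordinate of $u(P^*)-\bar u$ lies in $[0,2\gamma]$.

A given coordinate of $s_o$ is the sum of two nonnegative terms: the fall of $u_o$ from there to the end of the block, and the rounding remainder at the end. Over $o\in P^*$, the first terms sum to at most $\gamma$. The second terms are each at most $\eta$, and sum to at most $1$. The squares of this coordinate of the $s_o$ therefore sum to at most $2\gamma^2+2\eta=4\eta$. Both bounds now follow from (7). ∎

We guess $\bar m$ and $\bar u$. The run entries of $\bar m$ equal $1$, its block entries are at most $1/\eta$, and its counters are $O(n^2C)$. Hence the number of these guesses and the number of labels $m\le\bar m$ are both at most $(1/\gamma)^{O(D)}n^{O(1)}$.

Every feasible plan $P$ has exactly one project leading each run, and selects an admissible set. Moreover, $u(P)-s(P)$ is a fixed vector $u^\circ$ determined by $\bar m$. We set $y=\bar u-u^\circ$, so that for feasible plans

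$$u(P)-\bar u=s(P)-y. \tag{8}$$

**Values.** Let $\bar x_k=A_k\bar u(k,1)$ and $\bar U_k=B_k\bar u(k,2)$. As $0\le\bar u\le u(P^*)$, we have $\bar x_k\in[0,1]$. For a mode $o$ that selects $j$, put

$$v_o=d_j-\sum_{k\in\mathcal K}w_k\Bigl(q_j(t_k)-e^{-\bar U_k}\bigl(A_ku_o(k,1)+(1-\bar x_k)B_ku_o(k,2)\bigr)\Bigr).$$

**Lemma 6.** *There is a constant $v^\circ$ such that every feasible plan $P$, with selected set $S$, satisfies*

$$|\hat z(S)-v^\circ-v(P)|\le\|s(P)-y\|^2.$$

*Proof.* Fix $k\in\mathcal K$ and drop it from the subscripts. Let $x=A\,u(P)(k,1)$ and $U=B\,u(P)(k,2)$. Thus $x$ is the tail probability of the leading project, and $U$ is the sum of $h_j$ over the other selected projects. Therefore

$$L_S(t_k)=\Lambda_S(t_k)-1+(1-x)e^{-U}.$$

Replace $(1-x)e^{-U}$ by its tangent plane at $(\bar x,\bar U)$. Doing so for all $k$ turns $\hat z(S)$ into $v(P)$ plus a constant $v^\circ$. The error of the tangent plane is

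$$(1-\bar x)\bigl(e^{-U}-e^{-\bar U}+e^{-\bar U}(U-\bar U)\bigr)-(x-\bar x)\bigl(e^{-U}-e^{-\bar U}\bigr).$$

Since $U,\bar U\ge0$ and $B\le A$, its absolute value is at most

$$\tfrac12(U-\bar U)^2+|x-\bar x|\,|U-\bar U|\le AB\Bigl(\frac{(x-\bar x)^2}{A^2}+\frac{(U-\bar U)^2}{B^2}\Bigr).$$

Multiply by $w_k$, sum over $k$, and use (8). ∎

This estimate is the reason for treating the leading project separately. The error has weight $AB$, which (7) charges to the net profit. Treating all projects alike would give weight $A^2$, which can be far larger.

### 6.4 The approximation guarantee

**Theorem 4.** *There is a randomized algorithm that, given an instance of UPSP, an integer $\Gamma\ge2$ and $\varepsilon\in(0,1/2]$, returns with probability at least $2/3$ a set $S$ with $z(S)\ge(1-\varepsilon)\mathrm{OPT}_\Gamma$. Its running time is*

$$(\Gamma/\varepsilon)^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}\,|I|^{O(1)}.$$

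*Proof.* For every combination of guesses, run Algorithm 1 independently $\lceil4n/\varepsilon\rceil$ times. Evaluate $z$ exactly on all sets obtained and on all sets of at most one project, and return the best. Wrong guesses can therefore do no harm.

Consider one execution with the correct guesses, which returns a plan $P$ selecting $S$. Apply Lemma 6 to $P$, then Lemma 3, then Lemma 6 to $P^*$:

$$\mathbb E\,\hat z(S)\ge v^\circ+\mathbb E\,\Phi(P)\ge v^\circ+v(P^*)-18V-10\Delta^2\ge\hat z(T)-18V-11\Delta^2.$$

By Lemma 5 and (8), both $V$ and $\Delta^2$ are $O(\eta C^2\zeta)$. Since $S$ is admissible and $\zeta\le2z(T)$, Lemma 4 gives

$$\mathbb E\,z(S)\ge\bigl(1-O(\gamma^2\log^2(1/\gamma))\bigr)\,z(T).$$

Choose $1/\gamma=\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$ so that the right-hand side is at least $(1-\varepsilon/2)z(T)$. We always have $z(S)\le n\delta\le nz(T)$. Hence $z(S)\ge(1-\varepsilon)z(T)$ with probability at least $\varepsilon/(2n)$, and all repetitions fail with probability at most $e^{-2}<1/3$.

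The numbers of guesses, labels and modes are each at most $(1/\gamma)^{O(D)}n^{O(1)}$. Also,

$$(1/\gamma)^{O(D)}=(\Gamma/\eta)^{O(\gamma^{-1}\log(1/\gamma))},$$

which gives the stated running time.

It remains to account for irrational numbers. We may compute $[u_o]$ from nonnegative lower approximations of $u_o$ with error at most $\eta$. We may compute $g_j$ from an upper approximation of $\min\{C,h_j\}$ with error at most $1/n$. The rounding remainders are then at most $2\eta$, and $C-1$ becomes $C-2$ in the proof of Lemma 4, so only constants change. Evaluating each $F_i$ within $\eta\zeta/n$ adds $O(\eta\zeta)$ to the loss in Lemma 3. A number of bits polynomial in $|I|$, $\log\Gamma$ and $1/\varepsilon$ therefore suffices. ∎

### 6.5 Sampled distributions

The assumption on the margin can be dropped when the best outcome of each project is not extremely rare. In scheduling terms, the job of highest index in each project should fail with non-negligible probability.

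**Theorem 5.** *Suppose that each $X_j$ takes its largest value with probability at least $p\in(0,1/2]$. For $\varepsilon\in(0,1/2]$ and arbitrary values and costs, a set $S$ with $z(S)\ge(1-\varepsilon)\mathrm{OPT}$ can be found with probability at least $2/3$ in time*

$$(1/(p\varepsilon))^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}\,|I|^{O(1)}.$$

*Proof.* Let $T$ be optimal. Sets of at most one project are checked directly, so assume $|T|\ge2$. Let $\ell\in T$ have the largest top value, and let $\bar t$ be the largest top value in $T\setminus\{\ell\}$. Then $\omega\ge p^2$ on $[0,\bar t)$, and Lemma 1 gives $z(T)\ge p^2\bar t$.

Guess $\ell$ and $\bar t$ among at most $n^2$ possibilities. Delete every project other than $\ell$ whose top value exceeds $\bar t$. Replace $X_\ell$ by $\min\{X_\ell,\bar t\}$ and $c_\ell$ by $c_\ell-\mathbb E(X_\ell-\bar t)^+$. The net profit of every remaining set is unchanged, and in the new instance $R(T)\le\bar t\le z(T)/p^2$. Apply Theorem 4 with $\Gamma=\lceil p^{-2}\rceil$. ∎

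If each distribution is given as an explicit list of equally likely samples, we may take $p=1/|I|$. Theorem 5 is then a randomized polynomial-time approximation scheme for all such instances.

## 7 Conclusions

Letting unreliable jobs share a selection cost leads to simultaneous search with general independent, finitely supported distributions. We have determined almost exactly how the difficulty of this problem depends on the profit margin $1/\Gamma$. In polynomial time, $\mathrm{OPT}_\Gamma$ can be approximated within $O(\log\Gamma)$, and no smaller power of $\log\Gamma$ is possible unless P = NP. A randomized $(1-\varepsilon)$-approximation takes time polynomial in $|I|$ and $\Gamma$, and under randomized Gap-ETH the best exponent of $\Gamma$ is $\varepsilon^{-1/2}$ up to logarithmic factors.

The scheme enumerates many guesses and is not intended for direct implementation. It would be useful to know whether Algorithm 1 performs well in practice when its targets come from the concave program of Section 5. On the theoretical side, it remains open whether the random order can be avoided, and whether the factor $\log^2(1/\varepsilon)$ between Theorems 2 and 4 can be removed.
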